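# Lower bounds for weighted Nadaraya-Watson estimation of conditional distributions, and the innovation laws that escape them

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurate a weighted Nadaraya-Watson estimator of a conditional distribution function can be made by the choice of its weights. The weights are nonnegative, local and essentially non-anticipating, but may depend on the true model. Consider a location-scale time series with continuous innovations, at a point where the regressor density is bounded and the location and scale have a Jacobian of rank two. We show that the integrated squared error cannot be of smaller order than $n^{-2/3}$ unless the innovations are normal, Pearson type IV or inverse gamma. For these families, which include the Student distributions, the order $n^{-1}$ is attained under mixing and positivity conditions. We also give lower bounds for one regressor and for general models, and a Cauchy autoregression in which maximum entropy weights attain every exponent below one.

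## 1. Introduction

Prediction intervals for a time series are usually read from an estimate of the conditional distribution function. It is convenient if this estimate is itself a distribution function, and the simplest way to ensure this is to give the observations nonnegative weights. For heavy tailed data such estimators have the further merit of needing no moments. It is therefore natural to ask how well the best choice of weights can do.

Hall et al. (1999) reweighted the Nadaraya-Watson estimator by empirical likelihood, so that it reproduces linear functions while its weights stay nonnegative. Cai (2002) developed the limit theory under strong mixing. Mathew et al. (2024), with heavy tailed series in view, chose the weights by maximum entropy. For one regressor these papers give a bias of order $h^2$ and a variance of order $(nh)^{-1}$, and hence a squared error of order $n^{-4/5}$. With $p$ regressors the same balance gives $n^{-4/(4+p)}$.

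Minimax bounds go back to Stone (1980); for conditional distributions see Dombry et al. (2023) and Kunkel et al. (2026). They concern the worst case over a smoothness class, and do not limit what tailored weights can do at a fixed smooth model. The saturation of positive operators at second order (Korovkin, 1960) suggests that there is such a limit. On the other hand, Terrell and Scott (1992) showed in density estimation that a nonnegative kernel adapted to the target can cancel the leading bias at a saddle point. For a distribution function, one set of weights would have to achieve this cancellation at every argument.

We determine when this is possible in the model $Z_i=m(Y_i)+\sigma(Y_i)\varepsilon_i$, for the local and essentially non-anticipating weights of Section 2 and under the conditions of Section 3. When $(m,\sigma)$ has a Jacobian of rank two, the answer depends only on the law of $\varepsilon_i$. If it is normal, Pearson type IV or inverse gamma, suitable weights give an integrated squared error of order $n^{-1}$. For every other continuous law no weights improve on $n^{-2/3}$, even if the model is analytic and known. The lower bound needs no mixing, no moments and no innovation density. With one regressor the order $n^{-4/5}$ cannot be improved where $(m',\sigma')\neq0$, except possibly at isolated points.

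The three families are familiar in other roles. They are stationary laws of Pearson diffusions (Wong, 1964; Forman and Sørensen, 2008), and Lemma 2 below is a weak form of that calculation. The two heavy tailed ones are laws of Brownian perpetuities (Dufresne, 1990; Baldi et al., 2001), which suggested the operator in Lemma 3. Differential equations in the parameters are also known to obstruct the estimation and identification of mixtures (Chen, 1995; Ho and Nguyen, 2015; Le et al., 2026). Our contribution is the lower bound over all such weights at a fixed model, and the constructions which show that its exceptions are real.

Section 2 describes the weights and the loss. Section 3 states the lower and upper bounds. Section 4 treats an autoregression in which the maximum entropy estimator itself is faster than $n^{-2/3}$. The proofs are in the Appendix.

## 2. Weighted Nadaraya-Watson estimators

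Let $\{(Y_i,Z_i)\}$ be strictly stationary in $\mathbb R^p\times\mathbb R$, and fix $y\in\mathbb R^p$. We assume throughout that there is a filtration $\{\mathcal F_i\}$ for which $Y_i$ is $\mathcal F_{i-1}$-measurable, $Z_i$ is $\mathcal F_i$-measurable and
$$P(Z_i\le z\mid\mathcal F_{i-1})=F(z|Y_i).$$
This covers a Markov series with $Y_i=(Z_{i-1},\dots,Z_{i-p})$. It also covers independent pairs, for which all the $Y_i$ may be placed in $\mathcal F_0$.

Let $K\ge0$ be a bounded kernel supported in the unit ball, and put $V_i=(Y_i-y)/h$. The estimators of Hall et al. (1999) and Mathew et al. (2024) are
$$\widehat F(z|y)=\sum_{i=1}^n w_iI(Z_i\le z),\tag{1}$$
where $w_i=p_iK(V_i)/\sum_jp_jK(V_j)$ and the probabilities $p_i$ are chosen so that
$$\sum_{i=1}^n w_i(Y_i-y)=0.\tag{2}$$

We allow far more general $w_i$. Some restriction is needed, because in an autoregression $Z_i$ is a coordinate of $Y_{i+1}$, so that arbitrary functions of the regressors can be fitted to the responses.

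**Definition.** The weights are *regular with radius* $h=h_n$ if, with probability tending to one,
$$w_i=\frac{c_i}{\sum_jc_j},\qquad c_i=a_i+\langle\hat\lambda,b_i\rangle\ge0,\qquad 1\le i\le n.$$
Here the real number $a_i$ and the element $b_i$ of a separable Hilbert space are $\mathcal F_{i-1}$-measurable, and both vanish when $|Y_i-y|>h$. The element $\hat\lambda$ may depend on all the data, and
$$\sum a_i^2\xrightarrow{P}1,\qquad \sum\|b_i\|^2=O_p(1),\qquad\|\hat\lambda\|=o_p(1).$$
All these quantities may depend on $n$ and on the true model. The weights are *balanced* if (2) holds with probability tending to one.

If all the $Y_i$ are $\mathcal F_0$-measurable, then every probability vector $w$ that is a function of them and vanishes for $|Y_i-y|>h$ is regular. One takes $a_i=w_i/|w|$ and $b_i=0$.

In an autoregression, consider $w_i\propto K(V_i)\exp\{\hat\kappa^\top\Psi(V_i)\}$ with $\Psi$ bounded. Suppose that $\hat\kappa=o_p(1)$ and that $s_n^{-2}\sum K^2(V_i)\xrightarrow{P}1$ for constants $s_n$, as in the usual theory at an interior point. These weights are regular, with
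$$a_i=\frac{K(V_i)}{s_n},\qquad b_i=a_i\Big(\frac{\Psi(V_i)^{\otimes j}}{\sqrt{j!}}\Big)_{j\ge1},\qquad\hat\lambda=\Big(\frac{\hat\kappa^{\otimes j}}{\sqrt{j!}}\Big)_{j\ge1}.\tag{3}$$
The maximum entropy weights have this form with $\Psi(v)=vK(v)$. A geometric series treats the empirical likelihood weights in the same way.

### 2.1 The loss and conditional quantiles

Fix a continuous, strictly positive probability density $\omega$ on $\mathbb R$, and put
$$L_n=\int\{\widehat F(z|y)-F(z|y)\}^2\omega(z)\,dz.$$
Let $\hat q_\tau=\inf\{z:\widehat F(z|y)\ge\tau\}$. If $F(\cdot|y)$ has a continuous positive density and we take it as $\omega$, then
$$L_n=\int_0^1\{F(\hat q_\tau|y)-\tau\}^2d\tau.$$
Indeed, let $u_j$ be the ordered values of $F(Z_i|y)$ and $\tau_j$ the corresponding cumulative weights, with $\tau_0=0$. Both integrals equal $\frac13\sum_j\{(\tau_j-u_j)^3-(\tau_{j-1}-u_j)^3\}$.

Thus $L_n$ is also the squared coverage error of the prediction intervals $(-\infty,\hat q_\tau]$, averaged over $\tau$. Our lower bounds concern this loss. We make no claim for a single $z$ or $\tau$.

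## 3. Asymptotic properties

A test function is an infinitely differentiable function with compact support. We begin with two conditions.

**A1.** $Y_i$ has a density $f$ which is bounded near $y$.

**A2.** $F(\cdot|y)$ is continuous. For $u$ near $y$ we have $F(\cdot|u)=H_{\theta(u)}$, where $\theta$ is a $C^1$ map into $\mathbb R^r$ whose Jacobian at $y$ has rank $r$. For every test function $\phi$, the function $M_\phi(t)=\int\phi\,dH_t$ is $C^2$ near $t_0=\theta(y)$.

The choice $\theta(u)=u$, $r=p$ imposes smoothness only. The rate is governed by the following equation for a symmetric matrix $A$ and a vector $v$:
$$\operatorname{tr}\{A\nabla^2M_\phi(t_0)\}+v^\top\nabla M_\phi(t_0)=0\quad\text{for all test functions }\phi.\tag{4}$$

**Theorem 3.1.** *Assume A1 and A2, and suppose that (4) has no solution in which $A$ is nonzero and positive semidefinite. Then there are $h_0,c>0$ such that all regular weights with radius at most $h_0$ satisfy*
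$$\liminf_{n\to\infty}P\big(L_n\ge c\,n^{-4/(4+r)}\big)\ge c.\tag{5}$$
*If $\theta$ is affine, the conclusion holds for balanced regular weights as soon as (4) has no such solution with $v=0$.*

Take $p=1$, and suppose that $F''(z|u)=\partial_u^2F(z|u)$ is jointly continuous. Then $M_\phi''(y)=-\int\phi'(z)F''(z|y)\,dz$. Unless the bias coefficient $F''(z|y)$ is constant in $z$, no other regular choice of the $p_i$, the kernel or a small bandwidth therefore improves the order $n^{-4/5}$ in Mathew et al. (2024).

For location-scale models we can solve (4) completely.

**A3.** $Z_i=m(Y_i)+\sigma(Y_i)\varepsilon_i$, where $\varepsilon_i$ is independent of $\mathcal F_{i-1}$ and has a continuous distribution function $G$. The functions $m$ and $\sigma>0$ are $C^2$ near $y$.

**A4.** The Jacobian of $(m,\sigma)$ at $y$ has rank two.

Let $\mathcal P$ consist of the laws whose density, after an affine change of variable (possibly a reflection), is proportional to one of
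$$e^{-x^2/2},\qquad(1+x^2)^{-(\alpha+1)/2}e^{\beta\arctan x},\qquad x^{-\alpha-1}e^{-1/x}I(x>0),\tag{6}$$
with $\alpha>0$ and $\beta\in\mathbb R$. These are the normal, Pearson type IV and inverse gamma laws. The last two have tail index $\alpha$, and $\beta=0$ gives the Student laws.

**Theorem 3.2.** *Assume A1 and A3.*

*(i) If A4 holds and $G\notin\mathcal P$, then (5) holds with $r=2$ for all regular weights of small enough radius.*

*(ii) Let $p=1$ and $(m'(y),\sigma'(y))\ne0$. Then (5) holds with $r=1$ for all regular weights of small enough radius, with two possible exceptions. Either $G$ is normal and $y$ is a nondegenerate critical point of $\sigma$, or $G$ is inverse gamma with endpoint $x_0$ and $y$ is a nondegenerate critical point of $m+x_0\sigma$.*

To show that part (i) is sharp we need one more condition.

**A5.** $f$ is bounded away from zero near $y$, and the strong mixing coefficients of $\{Y_i\}$ are summable.

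For example, consider an autoregression in which $m$, $\sigma$ and $1/\sigma$ are bounded and $G$ has a continuous positive density. It satisfies Doeblin's condition, and A1 and A5 hold with geometric mixing.

**Theorem 3.3.** *Assume A1 and A3–A5, and let $h>0$ be fixed and small enough.*

*(i) If $G$ has a $C^1$ density $g$ such that $(1+|x|)g(x)$ and $(1+x^2)|g'(x)|$ are bounded, there are regular weights with radius $h$ for which $L_n=O_p(n^{-2/3})$.*

*(ii) If $G\in\mathcal P$, there are regular weights with radius $h$ for which $L_n=O_p(n^{-1})$.*

*(iii) Let $G\in\mathcal P$ and let the mixing be geometric. Let $\delta_n\to0$ with $\sqrt n\,\delta_n/\log n\to\infty$. Suppose that the first half of the sample gives estimators of $m$ and $\sigma$ on $\{|u-y|\le h\}$, and of $G$ on $\mathbb R$, with uniform errors $o_p(\delta_n)$. Then there are regular weights with radius $h$ for which $L_n=O_p(\delta_n^2)$. They are computed from the data and these estimators, given $h$, $\delta_n$ and one further small constant.*

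Under A1 and A3–A5 there is thus a gap. Either no regular weights of small radius improve on $n^{-2/3}$, or some attain $n^{-1}$, and the second case occurs exactly when $G\in\mathcal P$. The weights in (i) and (ii) use the true model, as the lower bound permits. Part (iii) shows that for $G\in\mathcal P$ good preliminary estimates can replace this knowledge.

The logistic, Laplace and Pareto laws lie outside $\mathcal P$. So do the stable laws with index in $(1,2)$, since their densities are entire functions and the last two densities in (6) are not. The tail index therefore does not decide the rate.

## 4. An example with maximum entropy weights

The weights in Theorem 3.3 need not be balanced. We now show that the same phenomenon occurs under the constraint (2), with no preliminary estimates. Consider the linear double autoregression (Zhu et al., 2018)
$$Z_t=\gamma Z_{t-1}+(1+\gamma|Z_{t-2}|)\varepsilon_t,\qquad Y_t=(Z_{t-1},Z_{t-2}).\tag{7}$$
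The $\varepsilon_t$ are independent with common law $G$ and bounded density $g$. We assume $\gamma>0$ and $\sqrt\gamma\,(1+E|\varepsilon_t|^{1/2})<1$, and take the stationary solution. For the standard Cauchy law $E|\varepsilon_t|^{1/2}=\sqrt2$, so $\gamma=0.1$ is allowed.

Identify $\mathbb R^2$ with $\mathbb C$, and let $K$ be a continuous radially symmetric probability density supported in the unit disc. For $k\ge1$, choose the probabilities $p_i$ to maximize $-\sum p_i\log p_i$ subject to
$$\sum_{i=1}^np_iV_i^{\,j}K(V_i)=0,\qquad j=1,\dots,k,\tag{8}$$
where the powers are complex. For $k=1$ this is the estimator of Mathew et al. (2024).

**Theorem 4.1.** *In model (7), let $y=(y_1,y_2)$ with $y_2\ne0$.*

*(i) If $G$ is not a Cauchy law of any location and scale, then all balanced regular weights of small enough radius satisfy (5) with $r=2$.*

*(ii) Let $G$ be standard Cauchy and $h=n^{-1/(2k+6)}$. Then the maximum entropy weights for (8) exist with probability tending to one. They are regular and balanced, and*
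$$L_n=O_p\big(n^{-(k+2)/(k+3)}\big).$$

With standard Cauchy innovations, the unmodified estimator already has error $O_p(n^{-3/4})$. Further constraints bring the exponent arbitrarily close to one, while $\widehat F$ remains a distribution function.

## Appendix

Constants $C$ and $c$ may change from line to line. We need three lemmas.

**Lemma 1.** *Let the weights be regular, and let $\xi_i$ be martingale differences for $\{\mathcal F_i\}$ in a separable Hilbert space, with $\|\xi_i\|\le R$. Put $a_i'=a_iI(\sum_{j\le i}a_j^2\le2)$. Then*
$$\sum c_i^2\xrightarrow{P}1,\qquad\sum c_i\xi_i=\sum a_i'\xi_i+o_p(1),\qquad E\Big\|\sum a_i'\xi_i\Big\|^2\le2R^2.$$

*Proof.* The first claim follows from $\sum(c_i-a_i)^2\le\|\hat\lambda\|^2\sum\|b_i\|^2=o_p(1)$. The third holds because $a_i'$ is $\mathcal F_{i-1}$-measurable and $\sum a_i'^2\le2$.

For the second, $a_i'=a_i$ for all $i$ with probability tending to one, and
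$$\Big\|\sum(c_i-a_i)\xi_i\Big\|\le\|\hat\lambda\|\,\Big\|\sum b_i\otimes\xi_i\Big\|.$$
If the last sum is stopped just before $\sum\|b_i\|^2$ exceeds a level $C$, it is a martingale with second moment at most $CR^2$. Since $\sum\|b_i\|^2=O_p(1)$, the unstopped sum is $O_p(1)$. ∎

**Lemma 2.** *Let $G$ be continuous. Let $q$ be a nonzero nonnegative polynomial of degree at most two, and let $\ell(x)=\ell_0+\ell_1x$. Suppose that*
$$\int(q\varphi''+\ell\varphi')\,dG=0\quad\text{for all test functions }\varphi.\tag{9}$$
*If $q$ is constant, then $G$ is normal and $\ell_1\neq0$. If $q$ has a double root $x_0$, then $G$ is inverse gamma with endpoint $x_0$, and $\ell(x_0)\ne0$. Otherwise $G$ is of Pearson type IV, and it is a Cauchy law if $\ell=0$.*

*Proof.* Regard $G$ as a measure. By (9), the distribution $(qG)'-\ell G$ has derivative zero, so it equals a constant $k_0$. Apply it to $\chi(x/R)$, where $\chi$ is a test function supported in $[1,2]$ with integral one. This gives $|k_0|R\le CR\,G([R,2R])$ for $R\ge1$. Letting $R\to\infty$ shows that $k_0=0$.

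Hence $(qG)'=\ell G$. On each interval where $q>0$, it follows that $G$ has a density proportional to $q^{-1}\exp\int\ell/q$. A zero of $q$ carries no mass. After an affine change of variable and multiplication of (9) by a positive constant, $q$ is $1$, $1+x^2$ or $x^2$.

If $q=1$, the density is proportional to $\exp(\ell_0x+\ell_1x^2/2)$, and integrability forces $\ell_1<0$.

If $q=1+x^2$, it is proportional to $(1+x^2)^{\ell_1/2-1}e^{\ell_0\arctan x}$. This is the second density in (6), with $\alpha=1-\ell_1>0$. It is the Cauchy density when $\ell=0$.

If $q=x^2$, it is a multiple of $|x|^{\ell_1-2}e^{-\ell_0/x}$ on each half line. This function is integrable there only if $\ell_1<1$ and $\ell_0x>0$. So $\ell_0\ne0$, and $G$ is an inverse gamma law on one half line. ∎

Write $U_x(\mu,s)=G((x-\mu)/s)$, and let $D_\rho$ be the open disc of radius $\rho$ about $(0,1)$.

**Lemma 3.** *If $G\in\mathcal P$ and $0<\rho\le1/2$, there is a bounded probability density $W$ on $D_\rho$ such that*
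$$\int U_x(\mu,s)W(\mu,s)\,d\mu\,ds=G(x)\quad\text{for all }x.$$

*Proof.* The claim is that $\mu+s\varepsilon$ has the law of $\varepsilon$ when $(\mu,s)$ has density $W$ and is independent of $\varepsilon$. This property passes from $\varepsilon$ to $x_0+x_1\varepsilon$ on replacing $\mu$ by $x_1\mu+x_0(1-s)$, an invertible affine map that fixes $(0,1)$. Since $\rho$ is arbitrary, we may assume that the density $g$ has one of the forms (6).

Then $g$ is smooth on $\mathbb R$ and $(qg)'=\ell g$, where $(q,\ell)$ is, respectively,
$$(1,\,-x),\qquad(1+x^2,\ \beta+(1-\alpha)x),\qquad(x^2,\ 1+(1-\alpha)x).$$
Write $q=q_0+q_2x^2$ and define
$$\mathcal L=s^2(q_0\partial_\mu^2+q_2\partial_s^2)+s(\ell_0\partial_\mu+\ell_1\partial_s).$$
With $t=(x-\mu)/s$ we have
$$s\,\partial_\mu U_x=-g(t),\qquad s\,\partial_sU_x=-tg(t),\qquad s^2\partial_\mu^2U_x=g'(t),\qquad s^2\partial_s^2U_x=(t^2g(t))'.$$
Hence $\mathcal LU_x=(qg)'(t)-\ell(t)g(t)=0$.

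On $D_\rho$ the equation $\mathcal LU=0$ is uniformly elliptic in the second case. It is uniformly parabolic in the first case, with time $s$, and in the third, with time $-\mu$. We use the local maximum principle for such equations with smooth coefficients (Gilbarg and Trudinger, 2001, Theorem 9.20; Lieberman, 1996, Chapter VII). It gives a constant $C$ such that every smooth solution satisfies
$$U(0,1)\le C\int_{D_\rho}\max(U,0).$$

The right side is sublinear on $L^1(D_\rho)$. By the Hahn-Banach theorem, evaluation at $(0,1)$ extends from the span of the $U_x$ and the constants to a linear functional on $L^1(D_\rho)$ with the same upper bound. This functional is integration against some $W$ with $0\le W\le C$. Taking $U=1$ gives $\int W=1$, and taking $U=U_x$ gives the identity. ∎

**Proof of Theorem 3.1.** We use two test functions. The first detects the spread of the weights, and the second detects their noise.

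First we find $\phi$ with $\nabla M_\phi(t_0)=0$ and $\nabla^2M_\phi(t_0)$ positive definite. If there were none, the linear space $\{\nabla^2M_\phi(t_0):\nabla M_\phi(t_0)=0\}$ would miss the open cone of positive definite matrices. By separation, it would be orthogonal to some nonzero positive semidefinite $A$. The functional $\phi\mapsto\operatorname{tr}\{A\nabla^2M_\phi(t_0)\}$ would then vanish whenever $\nabla M_\phi(t_0)=0$. It would therefore equal $-v^\top\nabla M_\phi(t_0)$ for some $v$, contrary to the hypothesis.

In the balanced case we apply the same separation to the space of all $\nabla^2M_\phi(t_0)$. This gives a positive definite Hessian, with no condition on the gradient. In both cases we scale $\phi$ so that the eigenvalues of the Hessian are at least 4.

Since $H_{t_0}$ has no atoms, there are arbitrarily many test functions with disjoint supports, each nonzero in $L^2(H_{t_0})$. Some linear combination $\psi$ of them satisfies
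$$M_\psi(t_0)=0,\qquad\nabla M_\psi(t_0)=0,\qquad\nabla^2M_\psi(t_0)=0,\qquad M_{\psi^2}(t_0)=1.$$

Put $d_i=|\theta(Y_i)-t_0|$, and let $\eta>0$ be a constant to be fixed below. By Taylor's theorem and continuity, there is $h_0$ such that $|Y_i-y|\le h_0$ implies
$$M_\phi(\theta(Y_i))-M_\phi(t_0)-\nabla M_\phi(t_0)^\top(\theta(Y_i)-t_0)\ge d_i^2,\tag{10}$$
$$|M_\psi(\theta(Y_i))|\le\eta d_i^2,\qquad\operatorname{Var}\{\psi(Z_i)\mid\mathcal F_{i-1}\}\ge1/2.\tag{11}$$
The linear term in (10) has weighted sum zero. In the first case the gradient vanishes, and in the balanced case this follows from (2).

Let $\xi_i=\psi(Z_i)-E\{\psi(Z_i)|\mathcal F_{i-1}\}$, and define $\zeta_i$ from $\phi$ in the same way. Put
$$T_1=\sum c_i\xi_i,\qquad T_2=\sum c_i\zeta_i,\qquad T_3=\sum c_i,\qquad B=\sum c_id_i^2.$$
Let $e_\phi=\int\phi\,d\{\widehat F(\cdot|y)-F(\cdot|y)\}$, and define $e_\psi$ likewise. Since $c_i\ge0$, (10) and (11) give, with probability tending to one,
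$$T_3|e_\phi|\ge B-|T_2|,\qquad T_3|e_\psi|\ge|T_1|-\eta B.\tag{12}$$
Integration by parts and the Cauchy-Schwarz inequality give $e_\phi^2\le L_n\int\phi'^2/\omega$, and similarly for $\psi$.

Next we bound $T_1$ from below. Let $S=\sum a_i'\xi_i$. By (11) and bounded convergence,
$$ES^2\ge\tfrac12E\sum a_i'^2\to\tfrac12.$$
Burkholder's inequality (Hall and Heyde, 1980, Theorem 2.10) gives
$$ES^4\le CE\Big(\sum a_i'^2\xi_i^2\Big)^2\le C\|\psi\|_\infty^4.$$
The Paley-Zygmund inequality states that $P(S^2\ge ES^2/2)\ge(ES^2)^2/(4ES^4)$. Together with Lemma 1, it yields
$$\liminf P(|T_1|\ge1/4)\ge3\pi_0$$
for some $\pi_0>0$ that depends only on $\psi$.

Lemma 1 and Chebyshev's inequality also give $C_0$, depending only on $\phi$ and $\pi_0$, such that $\limsup P(|T_2|>C_0)\le\pi_0$. We now fix $\eta=1/(16C_0)$. When $|T_1|\ge1/4$ and $|T_2|\le C_0$, (12) gives
$$CT_3\sqrt{L_n}\ge T_3\big(|e_\psi|+2\eta|e_\phi|\big)\ge\tfrac18+\eta B.\tag{13}$$

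Finally we bound $T_3$. Let $\delta=n^{-1/(4+r)}$, and let $N$ be the number of $i\le n$ with $|Y_i-y|\le h_0$ and $d_i\le\delta$. Adding $p-r$ linear coordinates makes $\theta$ a local diffeomorphism. After decreasing $h_0$ if necessary, A1 therefore gives $EN\le Cn\delta^r=C\delta^{-4}$. Hence $N\le C\delta^{-4}/\pi_0$ with probability at least $1-\pi_0$.

On this event, and when $\sum c_i^2\le2$, we split the sum according to whether $d_i\le\delta$ and obtain
$$T_3\le\sqrt{2N}+B/\delta^2\le C\delta^{-2}(1+B).$$
With (13), this shows that $\sqrt{L_n}\ge c\delta^2$ on an event of probability at least $\pi_0-o(1)$. None of the constants depends on the weights, and (5) follows. ∎

**Proof of Theorem 3.2.** Write each test function as $\phi(z)=\varphi(\{z-m(y)\}/\sigma(y))$.

(i) Take
$$\theta(u)=\Big(\frac{m(u)-m(y)}{\sigma(y)},\frac{\sigma(u)}{\sigma(y)}\Big),\qquad t_0=(0,1),\tag{14}$$
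and let $H_{(\mu,s)}$ be the law of $m(y)+\sigma(y)(\mu+s\varepsilon)$. Then $M_\phi(\mu,s)=E\varphi(\mu+s\varepsilon)$. For $(\mu,s)$ near $t_0$ only a bounded range of $\varepsilon$ contributes, so $M_\phi$ is smooth and A2 holds with $r=2$.

Equation (4) is now (9) with
$$q(x)=A_{11}+2A_{12}x+A_{22}x^2,\qquad\ell(x)=v_1+v_2x.$$
If $A$ is nonzero and positive semidefinite, then $q$ is nonzero and nonnegative. By Lemma 2 there is no solution when $G\notin\mathcal P$, and Theorem 3.1 applies.

(ii) Take $\theta(u)=u$, so that A2 holds with $r=1$, and normalize $A=1$. Equation (4) is (9) with
$$q(x)=(m'+\sigma'x)^2,\qquad\ell(x)=\sigma\{m''+\sigma''x+v(m'+\sigma'x)\},$$
where all coefficients are evaluated at $y$. Suppose that it has a solution.

If $\sigma'=0$, then $q$ is a nonzero constant. Lemma 2 shows that $G$ is normal and $\sigma''\ne0$. If $\sigma'\ne0$, then $q$ has a double root $x_0$, with $m'+x_0\sigma'=0$. Lemma 2 shows that $G$ is inverse gamma with endpoint $x_0$, and that $m''+x_0\sigma''\ne0$. Outside these two cases Theorem 3.1 applies. ∎

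**Proof of Theorem 3.3.** Let $\theta$ be as in (14). With $x=\{z-m(y)\}/\sigma(y)$ we have $F(z|u)=U_x(\theta(u))$. The members of $\mathcal P$ satisfy the bounds on $g$ in (i). In all three parts, the first and second derivatives of $U_x$ are therefore bounded on $D_{1/2}$, uniformly in $x$.

Put $J_i=I(|Y_i-y|\le h)$. For small $h$, the map $\theta$ sends $\{|u-y|\le h\}$ into $D_{1/2}$. By A1, A4, A5 and a local change of coordinates, the measure $P(\theta(Y_i)\in\cdot\,,J_i=1)$ has a density $f_\theta$ that is bounded and bounded away from zero on some disc $D_{2\rho_0}\subset D_{1/2}$.

*Parts (i) and (ii).* In (i), let $W$ be the uniform density on $D_\rho$ with $\rho=n^{-1/6}$. In (ii), let $\rho=\rho_0$ and take $W$ from Lemma 3. Put
$$X_i=J_i\,\frac{W(\theta(Y_i))}{f_\theta(\theta(Y_i))},\qquad w_i=\frac{X_i}{\sum_jX_j},$$
with $X_i=0$ when $\theta(Y_i)\notin D_\rho$. In both cases $0\le X_i\le C\rho^{-2}$, $EX_i=1$ and $EX_i^2\asymp\rho^{-2}$.

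Two functions of $Y_i$ and $Y_{i+j}$ that are bounded by $R$ have covariance at most $4R^2$ times the $j$th mixing coefficient (Hall and Heyde, 1980, Theorem A.5). By A5, the sample mean of such a function has variance at most $CR^2/n$. Since $n\rho^4\to\infty$, it follows that
$$n^{-1}\sum X_i\xrightarrow{P}1,\qquad\frac{\sum X_i^2}{nEX_1^2}\xrightarrow{P}1.$$
So the weights are regular, with $a_i=X_i/(nEX_1^2)^{1/2}$ and $b_i=0$.

Up to the factor $n/\sum X_i$, the error $\widehat F(z|y)-F(z|y)$ equals
$$\frac1n\sum X_i\{I(Z_i\le z)-F(z|Y_i)\}+\frac1n\sum X_i\{U_x(\theta(Y_i))-U_x(t_0)\}.$$
The first term is a martingale with second moment at most $C/(n\rho^2)$. The summands of the second are bounded by $C/\rho$, so its variance is also at most $C/(n\rho^2)$. Its mean is $\int U_xW-G(x)$. This is $O(\rho^2)$ in (i), by the symmetry of the disc, and is zero in (ii).

These bounds are uniform in $z$. Integrating against $\omega$ gives $L_n=O_p(\rho^4+1/(n\rho^2))=O_p(n^{-2/3})$ in (i), and $L_n=O_p(n^{-1})$ in (ii).

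*Part (iii).* Let $\widehat G$ be the estimator of $G$, and define $\hat\theta$ and $\widehat U_x$ by substituting the estimators. With probability tending to one, $\hat\theta$ and $\widehat G$ have uniform errors at most $\delta_n$. We work on this event.

Partition the plane into squares of side $4\delta_n$. Keep the squares $Q$ that meet $D_{\rho_0}$, and call their centres $t_Q$. Let $\hat\nu$ be the probability vector that minimizes
$$\Delta(\nu)=\sup_x\Big|\sum_Q\nu_Q\widehat U_x(t_Q)-\widehat G(x)\Big|+\Big(\sum_Q\nu_Q^2\Big)^{1/2}.$$
It is unique, since $\Delta$ is strictly convex on the simplex. With $W$ as in (ii), the vector $\nu_Q=\int_QW$ has entries at most $C\delta_n^2$. By Lemma 3 and the bound on the gradient of $U_x$, it satisfies $\Delta(\nu)\le C\delta_n$. Hence $\Delta(\hat\nu)\le C\delta_n$.

Give the weight $\hat\nu_Q$ to the first $i>n/2$ for which $J_i=1$ and $\hat\theta(Y_i)\in Q$. Give weight zero to all other observations. Each $w_i$ is then $\mathcal F_{i-1}$-measurable.

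We check that every square is visited. The event $\{J_i=1,\ |\theta(Y_i)-t_Q|<\delta_n\}$ has probability at least $c\delta_n^2$, and it implies $\hat\theta(Y_i)\in Q$. Take indices in $(n/2,n]$ spaced $\lceil C\log n\rceil$ apart, with $C$ so large that the mixing coefficient at this lag is at most $n^{-3}$. The probability that the event fails at all these indices is at most
$$\exp(-cn\delta_n^2/\log n)+n^{-2}=O(n^{-2}).$$
There are $o(n)$ squares, so all are visited with probability tending to one. The weights are thus regular, with $a_i=w_i/|\hat\nu|$ and $b_i=0$.

By Lemma 1 in $L^2(\omega)$, the norm of $\sum w_i\{I(Z_i\le\cdot)-F(\cdot|Y_i)\}$ is $O_p(|\hat\nu|)=O_p(\delta_n)$. The observation chosen for $Q$ satisfies $|\theta(Y_i)-t_Q|\le4\delta_n$. Therefore
$$\sup_z\Big|\sum w_iF(z|Y_i)-F(z|y)\Big|\le\Delta(\hat\nu)+C\delta_n\le C\delta_n,$$
and $L_n=O_p(\delta_n^2)$. ∎

**Proof of Theorem 4.1.** The difference $\Delta_t$ of two iterations of (7) with the same innovations satisfies
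$$|\Delta_t|\le\gamma|\Delta_{t-1}|+\gamma|\varepsilon_t||\Delta_{t-2}|.$$
By the condition on $\gamma$, $E|\Delta_t|^{1/2}$ decays geometrically. Iterations started from zero in the remote past therefore converge to a stationary ergodic solution, adapted to $\mathcal F_t=\sigma(\varepsilon_s:s\le t)$.

Put $\sigma_t=1+\gamma|Z_{t-2}|\ge1$. Given $\mathcal F_{i-3}$, the vector $Y_i$ has density
$$f_i(u)=\frac1{\sigma_{i-1}\sigma_{i-2}}\,g\Big(\frac{u_1-\gamma u_2}{\sigma_{i-1}}\Big)\,g\Big(\frac{u_2-\gamma Z_{i-3}}{\sigma_{i-2}}\Big)\le\|g\|_\infty^2.$$
So A1 holds with $f=Ef_i$.

(i) Near $y$ the map (14) is affine and has rank two. With $v=0$, equation (4) is (9) with $\ell=0$. By Lemma 2 this forces $G$ to be a Cauchy law. The last part of Theorem 3.1 now applies.

(ii) The $f_i$ are now positive and have a common Lipschitz constant. Put $e_n=h+(nh^2)^{-1/2}$. For every bounded function $\varphi$ supported in the unit disc, we claim that
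$$\frac1{nh^2}\sum\varphi(V_i)=\bar f_n\int\varphi+O_p(e_n),\qquad\bar f_n=\frac1n\sum f_i(y)\xrightarrow{P}f(y)>0.\tag{15}$$
Indeed, $E\{\varphi(V_i)|\mathcal F_{i-3}\}=h^2f_i(y)\int\varphi+O(h^3)$. The differences $\varphi(V_i)-E\{\varphi(V_i)|\mathcal F_{i-3}\}$ have variance $O(h^2)$ and are uncorrelated at lags of two or more. The limit of $\bar f_n$ is given by the ergodic theorem.

Let $\Psi(v)\in\mathbb R^{2k}$ consist of the real and imaginary parts of $v^jK(v)$ for $1\le j\le k$. Radial symmetry gives $\int\Psi=0$. The components are linearly independent, so $\int\Psi\Psi^\top$ is positive definite. Consider the convex function
$$\Lambda(\kappa)=\frac1{nh^2}\sum\big\{e^{\kappa^\top\Psi(V_i)}-1\big\}.$$
By (15), $\nabla\Lambda(0)=O_p(e_n)$. Also, with probability tending to one, the eigenvalues of $\nabla^2\Lambda$ on $|\kappa|\le1$ exceed a positive constant. Hence, with probability tending to one, $\Lambda$ has a minimizer $\hat\kappa$, and $\hat\kappa=O_p(e_n)$.

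The probabilities $p_i\propto\exp\{\hat\kappa^\top\Psi(V_i)\}$ satisfy (8). Any other feasible $\tilde p$ has
$$-\sum\tilde p_i\log\tilde p_i<-\sum\tilde p_i\log p_i=-\sum p_i\log p_i,$$
so the $p_i$ maximize the entropy. The weights are balanced by (8) with $j=1$. They are regular by (3) and (15), with $s_n^2=nh^2f(y)\int K^2$.

By (15), $(nh^2)^{-1/2}\sum c_i$ tends in probability to a positive constant. Lemma 1 therefore shows that $\sum w_i\{I(Z_i\le\cdot)-F(\cdot|Y_i)\}$ has norm $O_p((nh^2)^{-1/2})$ in $L^2(\omega)$.

It remains to bound the bias. We have
$$F(z|u)=\frac12+\frac1\pi\arctan\frac{z-\gamma u_1}{1+\gamma|u_2|}.$$
For every $z$ this is harmonic in $u$ on the disc $|u-y|<|y_2|$, and it lies between 0 and 1. Consequently
$$F(z|y+v)=F(z|y)+\operatorname{Re}\sum_{j\ge1}\beta_j(z)v^j,\qquad|\beta_j(z)|\le2|y_2|^{-j}.$$
Put $v=hV_i$ and average with the weights $w_i$. The terms with $j\le k$ vanish by (8). Since $\int v^{k+1}K(v)\,dv=0$ and $\hat\kappa=O_p(e_n)$, (15) gives $\sum w_iV_i^{k+1}=O_p(e_n)$. The terms with $j\ge k+2$ contribute $O(h^{k+2})$.

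The bias is thus $O_p(h^{k+1}e_n)$, uniformly in $z$, and
$$L_n=O_p\big(h^{2k+4}+(nh^2)^{-1}\big).$$
Substituting $h=n^{-1/(2k+6)}$ completes the proof. ∎
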